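# Strategyproofing the Bids in Peer Assessment: The Price of Self-Reported Expertise

Claude

*Autonomous unpublished manuscript*

## Abstract

In competitive peer assessment, partitioning the participants prevents them from helping their own submissions through dishonest evaluations. Dhull, Jecmen, Kothari and Shah showed that, with enough subsets, this need not cost any evaluator expertise. Expertise, however, is often reported by the participants themselves. A false report can change who evaluates one's submission and which submissions it is compared with. We ask how much expertise must be given up to make such reports useless.

Suppose that each of $n$ agents authors one submission and ranks $k\ge2$ others, that evaluators may disagree arbitrarily, and that ranks become points through any non-constant scoring rule, such as Borda's. For $n\ge 10k^{5/3}$, we prove that the worst-case price of exact strategyproofness is a $\Theta(k^{-1/3})$ fraction of the optimal expertise. The impossibility covers all randomized assignment algorithms, whether or not they partition the agents. A polynomial-time partitioning algorithm attains this rate. If evaluators instead rate each submission independently of the others they see, the price for large $n$ lies between $\Omega(1/k)$ and $O(k^{-1/2})$.

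## 1 Introduction

When submissions outnumber the available experts, their authors are often asked to evaluate one another. A common format gives each author a bundle of submissions to rank and converts the ranks into points. This format has been proposed for allocating telescope time [1] and for grading in large courses [2].

Because the evaluators are also competitors, they may rank dishonestly. The standard remedy, due to Alon et al. [3] and Holzman and Moulin [4], divides the agents into subsets. Agents evaluate only outside their own subset and compete only inside it. Xu et al. [5] brought this method to conference review.

Dhull et al. [6] determined what the method costs in expertise, measured by the total similarity between evaluators and their assigned submissions. With $k$ evaluations per agent, a random split into two subsets keeps half of the optimum. Under a divisibility condition, a carefully chosen split keeps a fraction $\frac{k+1}{2k+1}$. With $2k+1$ subsets, nothing is lost.

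These improvements come from using everyone's similarities to make decisions about everyone's submission. But similarities are commonly computed from bids and declared subject areas, which the agents control. Suppose an agent knows that some colleagues admire her work. By bidding on the submissions they would otherwise evaluate, she can displace them onto her own. She needs no accomplice, and all of her evaluations can be honest. The random split is immune to this manipulation, but it may lose half of the expertise. We therefore ask: *how much expertise must be lost if no agent is to gain by misreporting her own?*

Previous work on bid manipulation [7, 8, 9] concerns reviewers who try to be assigned to someone else's paper. Impartial selection [3, 10] and its extension to several selected sets [11] choose winners from given votes. Jecmen et al. [12] analyze random splits of reviewers without incentive constraints. To our knowledge, the effect of an agent's bids on the evaluation of her own submission has not been studied.

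**Our main contributions** are as follows. The algorithmic bounds omit a term that vanishes as $n/k$ grows.

1. If agents must also be unable to influence whom they compete with, the random split is asymptotically optimal among algorithms with two subsets (Proposition 1).
2. For ranked bundles, any non-constant scoring rule and $n\ge10k$, every algorithm that makes false bids useless loses at least a fraction $\frac1{100}k^{-1/3}$ of the optimum in the worst case (Theorem 1).
3. A polynomial-time algorithm loses at most $\frac32k^{-1/3}$. It protects against false bids and false evaluations together (Theorem 2).
4. For ratings that do not depend on the rest of the bundle, a different algorithm loses at most $6k^{-1/2}$ (Theorem 3). Asking evaluators to compare submissions thus raises the order of the price.

The central result is Theorem 1. Informally, an algorithm cannot use an agent's bids to choose a bundle that contains her submission. We turn this into a bound on statistical information. The argument follows the pattern of the sequential Cramér–Rao inequality [13] and the O'Donnell–Servedio inequality for decision trees [14]. Here there is no query process, and we derive the required second-moment identity from the incentive constraints.

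Our algorithm borrows from [3] the idea of using about $k^{1/3}$ random subsets with fixed quotas. In that work, $k$ is the number of winners, and the loss $O(k^{-1/3})$ comes without a matching impossibility. For assigning evaluators, we show that this rate is optimal.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

We use the one-to-one authorship model of [6]. Agent $i\in[n]$ authors submission $i$. The entry $s_{j,i}$ of the matrix $S\in[0,1]^{n\times n}$ is the similarity of agent $j$ to submission $i$. We add the assumption that **row $j$ of $S$ is reported by agent $j$**.

### 2.2 Assignments

An *assignment* is a set $\mathcal M$ of pairs $(j,i)$ with $j\ne i$, in which every agent and every submission occurs exactly $k$ times. In a *partial assignment*, each occurs at most $k$ times. The *bundle* of agent $j$ is $B_j=\{i:(j,i)\in\mathcal M\}$.

Write $S(\mathcal M)=\sum_{(j,i)\in\mathcal M}s_{j,i}$, and let $\mathsf{Opt}_S$ be its maximum over assignments. An *algorithm* maps each matrix $S$ to a distribution over assignments.

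### 2.3 Strategyproofness of Bids

We consider two evaluation formats.

- **Rankings.** Fix $k\ge2$ and a non-constant vector $w=(w_0,\dots,w_{k-1})$. Each evaluator $j$ has a strict order $\succ_j$ on the other agents' submissions. She gives $w_t$ points to a member of $B_j$ if she prefers exactly $t$ members of $B_j$ to it. Examples are Borda's rule, $w_t=k-1-t$, and nominating the best submission in the bundle.
- **Ratings.** Each evaluator $j$ has a number $y_{j,i}\in[0,1]$ for each submission $i$, and awards it if $i\in B_j$.

The orders and ratings are arbitrary and unknown to the algorithm.

**Definition 1.** An algorithm is **bid-proof** for a format if, whatever the evaluators' orders or ratings and whatever $S$, no agent can increase her submission's expected total points by changing her row of $S$.

Either of two rows could be the true one, so the expected total must be the same for both. For ratings, this says exactly that $\mathbb P[i\in B_j]$ does not depend on row $i$, for all $i$ and $j$.

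A *partitioning algorithm* also outputs a partition of the agents, and assigns nobody a submission from her own subset. Outcomes are then decided separately within each subset.

**Definition 2.** A partitioning algorithm is **subset-proof** if the distribution of the subset containing $i$ does not depend on row $i$, for every $i$. It is **sealed** if, for every outcome of its random choices, the partition does not depend on $S$ and each agent's bundle depends only on the rows of her own subset.

Under a sealed algorithm, the members of a subset cannot change any bundle that contains one of their submissions. Even jointly, they cannot affect the evaluations they receive through their bids or their own evaluations. In particular, a sealed algorithm is subset-proof and is bid-proof for both formats.

### 2.4 Evaluation Metric

The *loss* of an algorithm with output $\mathcal M_S$ is
$$\sup_{S:\ \mathsf{Opt}_S>0}\left(1-\frac{\mathbb E[S(\mathcal M_S)]}{\mathsf{Opt}_S}\right).$$
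The *price* of a requirement is the infimum of the loss over the algorithms satisfying it.

## 3 Theoretical Results

Several proofs construct a partial assignment and then complete it. The lemmas that justify this step are in Appendix A. We write $a_+=\max(a,0)$ and repeatedly use
$$\mathbb E(H-\mathbb EH)_+=\tfrac12\,\mathbb E|H-\mathbb EH|\le\tfrac12\sqrt{\operatorname{Var}H}.\tag{1}$$

### 3.1 Baseline: Random Partitioning

We first bound what a limited number of subsets can achieve.

**Proposition 1.** *Every subset-proof algorithm with at most $r$ subsets has loss at least $1-\left(1-\frac1r\right)\frac n{n-1}$.*

*Proof.* A partition into at most $r$ subsets separates at most $(1-1/r)n^2$ ordered pairs. On the zero matrix, some pair $(j,i)$ with $j\ne i$ is therefore separated with probability at most $(1-1/r)\frac n{n-1}$. Change $s_{j,i}$ to $1$. By subset-proofness, this probability stays the same. The optimum is now $1$, and the algorithm obtains positive similarity only when it separates the pair. ∎

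For $r=2$, this asymptotically matches the guarantee $1/2$ of the random split. Once $n>2k+2$, any two-subset algorithm with the guarantee $\frac{k+1}{2k+1}$ of [6] lets some agent influence whom she competes with.

### 3.2 Worst-Case Upper Bound

We now bound the similarity that any bid-proof algorithm can guarantee. Nothing is assumed about partitions or running time.

**Theorem 1.** *Let $k\ge2$ and $n\ge10k$, and let $w$ be non-constant. Every algorithm that is bid-proof for rankings scored by $w$ has loss at least $\frac1{100}k^{-1/3}$.*

The first step identifies a constraint that all scoring rules impose.

**Lemma 1.** *Suppose an algorithm is bid-proof for rankings scored by a non-constant $w$. Then, for all $j$ and all $i\neq q$, neither $\mathbb P[i\in B_j]$ nor $\mathbb P[\{i,q\}\subseteq B_j]$ depends on row $i$.*

*Proof.* Fix two matrices that differ only in row $i$. For $j\ne i$ and $T\subseteq[n]\setminus\{i,j\}$, let $\delta_j(T)$ be the difference between their values of $\mathbb P[T\cup\{i\}\subseteq B_j]$.

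Expand $w_t=\sum_{m=0}^{k-1}b_m\binom tm$ for $0\le t\le k-1$. Since $w$ is non-constant, we can fix $m\ge1$ with $b_m\ne0$. Put $z_{j,q}=\mathbb I[q\succ_j i]$. The difference in the expected points of submission $i$ is
$$\sum_{j\ne i}\ \sum_{|T|\le k-1}b_{|T|}\,\delta_j(T)\prod_{q\in T}z_{j,q}.$$

Every 0–1 vector $z$ arises from some orders. This multilinear polynomial therefore vanishes on the whole cube, so all its coefficients are zero. Distinct pairs $(j,T)$ with $T\ne\emptyset$ give distinct monomials. Hence $\delta_j(T)=0$ whenever $|T|=m$.

Every bundle has exactly $k$ members, so
$$\binom{k-1}{m}\delta_j(\emptyset)=\sum_{|T|=m}\delta_j(T)=0,\qquad \binom{k-2}{m-1}\delta_j(\{q\})=\sum_{|T|=m,\ q\in T}\delta_j(T)=0.$$
Both binomial coefficients are positive. ∎

The displacement described in the introduction already forces some loss. We will use this for small $k$.

**Proposition 2.** *If $n\ge4k+2$, every algorithm that is bid-proof for either format has loss at least $\frac1{4k+1}$.*

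*Proof.* Take disjoint sets $J,Q$ of size $k$ and a further agent $i$. In $S$, every member of $J$ has similarity $1$ to each submission in $Q$ and $1/2$ to submission $i$. All other entries are zero. In $S'$, agent $i$ also reports $1$ for each submission in $Q$.

Assigning $J$ to $Q$ gives $\mathsf{Opt}_S=k^2$. Under $S'$, agent $i$ can take all of $Q$, while each member of $J$ exchanges a different member of $Q$ for submission $i$. Thus $\mathsf{Opt}_{S'}=k^2+k/2$. Both partial assignments can be completed by Lemma 3.

Let $y$ be the expected number of members of $J$ assigned to submission $i$. By bid-proofness and Lemma 1, it is the same for both matrices. The expected similarity is at most $k^2-y/2$ under $S$ and at most $k^2+y/2$ under $S'$. A loss of $\varepsilon$ therefore requires
$$y/2\le\varepsilon k^2\qquad\text{and}\qquad (k-y)/2\le\varepsilon(k^2+k/2).$$
Adding these inequalities gives the result. ∎

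The next lemma is the core of the argument. A bundle can respond to a trend in a group's bids only by omitting submissions of that group.

**Lemma 2.** *Let $I,D\subseteq[n]$ be disjoint, with $|D|=d$. For each $x\in\{-1,1\}^I$, let a distribution of a random set $B\subseteq[n]$ be given. Suppose that, for all $i\in I$ and $q\ne i$, neither $\mathbb P[i\in B\mid x]$ nor $\mathbb P[\{i,q\}\subseteq B\mid x]$ depends on $x_i$. Let $\mathbb E_h$ denote expectation when the $x_i$ are independent with mean $h\in(-1,1)$. Then*
$$\left|\frac{\mathrm d}{\mathrm dh}\mathbb E_h|B\cap D|\right|\le\frac d2\sqrt{\frac{\mathbb E_h|I\setminus B|}{1-h^2}}.$$

*Proof.* Put
$$\xi_i=x_i-h,\qquad \varphi=|B\cap D|,\qquad Z=\sum_{i\in I\setminus B}\xi_i.$$
If the conditional expectation of a random variable $Y$ given $x$ does not depend on $x_i$, then $\mathbb E_h[Y\xi_i]=0$. We use this fact throughout.

Differentiating the probabilities $\prod_i(1+hx_i)/2$ gives
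$$(1-h^2)\frac{\mathrm d}{\mathrm dh}\mathbb E_h\varphi=\sum_{i\in I}\mathbb E_h[\varphi\,\xi_i].$$
Since $\varphi\,\mathbb I[i\in B]=\sum_{q\in D}\mathbb I[\{i,q\}\subseteq B]$, we have $\mathbb E_h[\varphi\,\mathbb I[i\in B]\,\xi_i]=0$. The right side above thus equals $\mathbb E_h[\varphi Z]$. Also $\mathbb E_hZ=0$, so it equals $\mathbb E_h[(\varphi-d/2)Z]$.

We next compute $\mathbb E_hZ^2$. For distinct $i,q\in I$,
$$\mathbb I[i\notin B]\,\mathbb I[q\notin B]=1-\mathbb I[i\in B]-\mathbb I[q\in B]+\mathbb I[\{i,q\}\subseteq B].$$
For each term on the right, its conditional expectation given $x$ is free of at least one of $x_i,x_q$. Its product with $\xi_i\xi_q$ therefore has mean zero, and the cross terms of $\mathbb E_hZ^2$ vanish. Since $\mathbb P[i\notin B\mid x]$ is free of $x_i$, the diagonal terms give
$$\mathbb E_hZ^2=(1-h^2)\,\mathbb E_h|I\setminus B|.$$
The lemma follows from Cauchy–Schwarz and $|\varphi-d/2|\le d/2$. ∎

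In the instance below, some evaluators should review every submission of a group $I$. They should spend their remaining $d$ evaluations on whichever of two topics is less popular with $I$. A wrong guess wastes $d$ evaluations. Detecting a popularity difference of order $d$ requires omitting about $(k/d)^2$ submissions of $I$. These costs balance at $d\approx k^{2/3}$.

*Proof of Theorem 1.* For $k\le124$ we have $4k+1\le100k^{1/3}$, so Proposition 2 suffices. Assume $K:=k^{1/3}\ge5$, and suppose that the loss is less than $1/(100K)$. Put
$$d=\lfloor K^2\rfloor,\qquad N=k-d,\qquad f=k-\lceil N/2\rceil,\qquad\lambda=0.03K^2.$$

**The instances.** Choose disjoint sets $I,J,F_+,F_-,C_+,C_-$ of sizes $N,k,f,f,k,k$, respectively. Together they contain at most $5k$ agents. For each sign $\sigma$ and each $j\in J$, choose a $d$-element set $D_j^\sigma\subseteq C_\sigma$, so that each member of $C_\sigma$ lies in exactly $d$ of these sets. Cyclic intervals have this property.

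Given $x\in\{-1,1\}^I$, the following similarities are $1$ and all others are $0$:

- agent $j\in J$ to the submissions in $I\cup D_j^+\cup D_j^-$;
- each agent in $F_\sigma$ to the submissions in $C_\sigma$;
- agent $i\in I$ to the submissions in $C_{x_i}$.

Call an agent an *expert* for a submission if their similarity is $1$. Let $t_\sigma=|\{i\in I:x_i=\sigma\}|$. A submission in $I$ has $k$ experts, and one in $C_\sigma$ has $f+t_\sigma+d$.

**The optimum.** We claim that every submission can simultaneously receive $k$ of its experts, or all of them if it has fewer. Choose $\sigma$ with $t_\sigma\ge\lceil N/2\rceil$. Then $f+t_\sigma\ge k$, so $C_\sigma$ can be fully served without $J$. Assign $J$ to all of $I$, and give each submission in $C_{-\sigma}$ as many of its experts as its load allows. A member of $J$ receives at most $N+d=k$ submissions, and every other agent is an expert for at most $k$. Lemma 3 completes the assignment, proving the claim.

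Consequently, for any assignment $\mathcal M$, the shortfall $R=\mathsf{Opt}_S-S(\mathcal M)$ is a sum of nonnegative shortfalls of individual submissions. Those in $I$ give
$$R\ge\sum_{j\in J}|I\setminus B_j|.\tag{2}$$
The shortfall of a submission in $C_\sigma$ is its number of unassigned experts minus $(f+t_\sigma+d-k)_+$. Hence, for either sign $\sigma$,
$$R\ge\sum_{j\in J}\Big(|I\setminus B_j|+d-|B_j\cap D_j^\sigma|\Big)-k\,(t_\sigma+d-N/2)_+.\tag{3}$$
Since $\mathsf{Opt}_S\le3k^2$, our assumption on the loss gives $\mathbb E[R\mid x]\le k\lambda$ for every $x$.

**The bundles must respond to $x$.** Define
$$g(h)=\frac1k\sum_{j\in J}\mathbb E_h|B_j\cap D_j^-|,\qquad h_0=\frac{2d}N\le\frac2{K-1}\le\frac{2.5}K\le\frac12.$$
At $h=h_0$, the variable $t_-$ has mean $N/2-d$ and variance at most $k/4$. By (1) and (3) with $\sigma=-$,
$$\lambda\ge d-g(h_0)-\sqrt k/4.$$
At $h=-h_0$, the same statements about the mean and variance hold for $t_+$. Moreover,
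$$|I\setminus B_j|+d-|B_j\cap D_j^+|=k-|B_j\cap I|-|B_j\cap D_j^+|\ge|B_j\cap D_j^-|.$$
Thus (3) with $\sigma=+$ gives $\lambda\ge g(-h_0)-\sqrt k/4$. Using $d\ge0.96K^2$ and $\sqrt k\le K^2/\sqrt5$, we obtain
$$g(h_0)-g(-h_0)\ge d-2\lambda-\sqrt k/2>0.7\,d.\tag{4}$$

**The bundles cannot respond enough.** The coordinate $x_i$ affects only row $i$. By Lemma 1, we may apply Lemma 2 to each $B_j$ with $D=D_j^-$. By (2), the average of $\mathbb E_h|I\setminus B_j|$ over $j\in J$ is at most $\lambda$ for every $h$. Concavity of the square root gives $|g'(h)|\le\frac d2\sqrt{\lambda/(1-h^2)}$. Since $\arcsin h_0\le1.05\,h_0$, integration yields
$$g(h_0)-g(-h_0)\le d\sqrt\lambda\,\arcsin h_0\le d\cdot\sqrt{0.03}\cdot1.05\cdot2.5<0.46\,d.$$
This contradicts (4). ∎

For $k\ge125$, the proof uses only binary similarities, and no agent has more than two possible reports.

### 3.3 Quota Algorithm

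An agent displaces others by competing with them for places on a submission. Algorithm 1 prevents competition between subsets by dividing these places in advance.

> **Algorithm 1: Quota Algorithm**
>
> **Input:** similarities $S$, load $k$, and a divisor $r$ of $n$ with $2\le r\le k+1$.
>
> 1. Draw a uniformly random partition into equal subsets $V_a$, indexed by $a\in\mathbb Z_r$.
> 2. Fix integers $c_1,\dots,c_{r-1}$ that sum to $k$ and differ by at most one.
> 3. For each $a$, find a maximum-similarity set of pairs in which every agent in $V_a$ receives $k$ submissions from outside $V_a$, and every submission in $V_{a+t}$ receives $c_t$ agents from $V_a$. Break ties by a fixed order.
> 4. Return the partition and the union of these sets.

Each problem in Step 3 is a minimum-cost flow problem. With $H\sim\mathrm{Bin}(k,1/r)$, define
$$\gamma(k,r)=\frac1k\sum_{t=1}^{r-1}\mathbb E\min(H,c_t).$$

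**Theorem 2.**

*(a) For $n\ge4k$, Algorithm 1 returns an assignment and is sealed. For every partial assignment $P$, its expected similarity is at least $(1-2\sqrt{k/n})\,\gamma(k,r)\,S(P)$. If every $c_t\ge k/r$, which holds whenever $k\ge r(r-2)$, then*
$$\gamma(k,r)\ge1-\frac1r-\frac12\sqrt{\frac rk}.\tag{5}$$

*(b) For all $k\ge2$ and $n\ge10k$, there is a sealed polynomial-time algorithm with loss at most $\frac32k^{-1/3}+6\sqrt{k/n}$.*

*Proof.* (a) Put $\eta=2\sqrt{k/n}$. Every quota satisfies $c_t\le2k/(r-1)\le4k/r=\eta^2|V_a|$. By Lemma 4, the problems in Step 3 are feasible. Their union has loads exactly $k$. The problem for $V_a$ reads only the rows of $V_a$, so the algorithm is sealed.

We thin $P$ to fit the quotas. Discard all pairs within a subset. If a submission in $V_b$ has $H_t$ evaluators in $V_{b-t}$ under $P$, keep a uniformly random $\min(H_t,c_t)$ of them.

First suppose that the submission has $k$ evaluators in $P$. By symmetry, each is kept with probability $\frac1k\sum_t\mathbb E\min(H_t,c_t)$. The variable $H_t$ counts successes in $k$ draws without replacement, with success fraction $\frac{n/r}{n-1}\ge\frac1r$. Hoeffding's comparison theorem [15, Theorem 4] states that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. As $\min(\cdot,c_t)$ is concave and nondecreasing, each evaluator is kept with probability at least $\gamma(k,r)$.

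If the submission has fewer evaluators, this probability can only increase, because an evaluator in $V_{b-t}$ is kept with conditional probability $\min(1,c_t/H_t)$. The kept pairs therefore have expected similarity at least $\gamma(k,r)S(P)$. By Lemma 4, Step 3 obtains at least $1-\eta$ times their similarity.

If $c_t\ge k/r$, then (1) gives $\mathbb E\min(H,c_t)\ge k/r-\frac12\sqrt{k/r}$. Summing over $t$ proves (5). When $k\ge r(r-2)$, we have $c_t\ge\frac{k-r+2}{r-1}\ge\frac kr$.

(b) Let $K=k^{1/3}$ and $r=\max(3,\lceil K\rceil)$. If $r=3$, then $c_t\ge\lfloor k/2\rfloor\ge k/3$. Otherwise $r(r-2)\le K^2\le k$. In both cases (5) applies. Write $r=u^2K$, where $1\le u\le2$. Then
$$\frac1r+\frac12\sqrt{\frac rk}=\frac1K\left(\frac1{u^2}+\frac u2\right)\le\frac3{2K}$$
by convexity in $u$. Appendix B removes the assumption that $r$ divides $n$ and gives the stated bound. ∎

Theorems 1 and 2 show that the price of bid-proofness for rankings is $\Theta(k^{-1/3})$ whenever $n\ge10k^{5/3}$. The much stronger requirement of being sealed costs at most a constant factor more.

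For large $n$, the algorithm improves on the random split at every load $k\ge2$, since $\gamma(k,k+1)=1-(\frac k{k+1})^k>\frac12$. For example, $\gamma(2,3)=5/9$, $\gamma(3,4)=37/64$ and $\gamma(10,6)\approx0.68$.

### 3.4 The Number of Subsets

Organizers may want few subsets, because decisions are made separately in each. Our results determine this tradeoff up to constants.

**Corollary 1.** *Fix $k,r\ge2$ and a non-constant $w$. Consider algorithms with at most $r$ subsets that are subset-proof and bid-proof for rankings scored by $w$. As $n\to\infty$ through even integers, the price of these requirements lies, up to $o(1)$, between*
$$\max\left(\frac1r,\frac{k^{-1/3}}{100}\right)\qquad\text{and}\qquad\frac32\max\left(\frac1r,k^{-1/3}\right).$$

*Proof.* The lower bound combines Proposition 1 and Theorem 1. For the upper bound, run Algorithm 1 with $\min(r,\lceil k^{1/3}\rceil)$ subsets, using Appendix B when this number is at least three. If $r\le k^{1/3}$, then (5) bounds the limiting loss by $\frac3{2r}$. Otherwise the calculation in Theorem 2(b) applies. ∎

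With trusted similarities, the price reaches zero at $2k+1$ subsets [6]. With reported similarities and ranked bundles, its order stops improving at about $k^{1/3}$ subsets.

### 3.5 Ratings and the Halving Algorithm

With ratings, an agent may be allowed to influence what else her evaluators read, provided she cannot influence who they are. Algorithm 2 uses this freedom to handle most pairs in a few large assignment problems.

> **Algorithm 2: Halving Algorithm**
>
> **Input:** similarities $S$ and load $k\ge2$, where $n\ge4k$ is divisible by $2^L$ for $L=\lceil\log_2k\rceil$.
>
> 1. Split the agents uniformly at random into equal halves. Split each half again, and continue for $L$ levels.
> 2. Set $c_t=\lfloor k/2^t\rfloor$ for $2\le t\le L$, and $c_1=k-\sum_{t\ge2}c_t$.
> 3. For each level $t$ and each ordered pair $(A,A')$ of sibling blocks at that level, assign the agents of $A$ to the submissions of $A'$ with loads $c_t$, maximizing similarity. Break ties by a fixed order.
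> 4. Return the union of these assignments.

**Theorem 3.** *For all $k\ge2$ and $n\ge10k$, there is a polynomial-time algorithm that is bid-proof for ratings and has loss at most $6k^{-1/2}+6\sqrt{k/n}$.*

*Proof.* For $k\le36$, a fixed assignment satisfies the bound, so let $k>36$. We analyze Algorithm 2 under its input assumptions and then apply Appendix B.

The level-$t$ evaluators of submission $i$ are determined by the rows of a block that does not contain $i$. Hence the algorithm is bid-proof for ratings. With $\eta=2\sqrt{k/n}$, we have $c_t\le\eta^2n/2^t$, so Lemma 4 applies to every problem in Step 3 with $c_t\ge1$.

Fix a partial assignment $P$. A pair has *level* $t$ if its evaluator and author lie in sibling blocks at level $t$. For each $t$, let each agent mark a uniformly random $c_t$ of her level-$t$ pairs in $P$, or all of them if there are fewer. Let each submission do the same.

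As in Theorem 2, a pair is marked by a specified endpoint with probability at least
$$\frac1k\sum_{t=1}^L\mathbb E\min\big(\mathrm{Bin}(k,2^{-t}),c_t\big)\ \ge\ \frac1k\sum_{t=1}^L\left(\frac k{2^t}-1-\frac12\sqrt{\frac k{2^t}}\right)\ \ge\ 1-\frac{L+1}k-\frac{1.21}{\sqrt k}.$$
For $k>36$ we have $L+1\le\log_2k+2\le1.2\sqrt k$. A pair is thus marked by both endpoints with probability at least $1-6/\sqrt k$.

The pairs marked twice satisfy all load limits in Step 3. By Lemma 4, the expected similarity is at least $(1-\eta)(1-6/\sqrt k)S(P)$. Appendix B completes the proof. ∎

## 4 Discussion

When similarities are trusted, partitioning can make peer assessment strategyproof at no cost in expertise. When agents report their similarities and rank their bundles, the worst-case cost for large $n$ is of order $k^{-1/3}$. No algorithm improves on this order, and partitioning attains it.

Several questions remain. First, we have not determined the price for ratings. Proposition 2 and Theorem 3 place it between $\frac1{4k+1}$ and $6k^{-1/2}$ as $n\to\infty$. Second, the constants in Theorems 1 and 2 are far apart, and exact values for small loads would be useful. Third, Theorem 1 uses exact bid-proofness and arbitrary disagreement among evaluators. Approximate incentives or a common ranking may permit smaller losses. Finally, our analysis concerns worst-case similarities and one-to-one authorship. We have not measured the algorithms on conference data or treated coauthored submissions.

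# Appendices

## A Completing Partial Assignments

**Lemma 3.** *Let $P\subseteq W\times W$ be a partial assignment, where $W\subseteq[n]$ and $n-|W|\ge\max(|W|,k+1)$. Then some assignment contains $P$.*

*Proof.* Identify the agents outside $W$ with $\mathbb Z_m$. Assign the pairs $(y,y+e)$ for $1\le e\le k$ and $0\le y<m$, and list them in order of $e$ and then $y$. Any $k$ consecutive pairs have distinct evaluators. They also have distinct submissions: the submission advances by one at each step, except for at most one step of two, so its total advance is at most $k<m$.

The agents in $W$ have $T=k|W|-|P|\le km$ unfilled places, and so do the submissions in $W$. List the agents' places, keeping those of each agent consecutive. List the submissions' places in the same way.

For each $t\le T$, let $j_t$ and $i_t$ own the $t$-th places in these two lists. Replace the $t$-th listed pair $(y,y')$ by $(j_t,y')$ and $(y,i_t)$. All loads become $k$. No pair is repeated, because each agent or submission in $W$ uses at most $k$ consecutive indices. ∎

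**Lemma 4.** *Let $A,Q\subseteq[n]$ be disjoint and nonempty, and let $0<\eta\le1$. Prescribe an integer load $\ell\ge1$ for each agent in $A$ and integer loads $0\le c_i\le\eta^2|A|$ for the submissions $i\in Q$, with $\sum_ic_i=\ell|A|$. If $P\subseteq A\times Q$ does not exceed these loads, then some subset of $A\times Q$ meets them exactly and has similarity at least $(1-\eta)S(P)$.*

*Proof.* Put $\alpha_j=\ell-(1-\eta)\deg_P(j)$ for $j\in A$, and $\beta_i=c_i-(1-\eta)\deg_P(i)$ for $i\in Q$. Both families are nonnegative and have the same sum $T\ge\eta\ell|A|$. The matrix
$$X_{j,i}=(1-\eta)\,\mathbb I[(j,i)\in P]+\frac{\alpha_j\beta_i}T$$
has the prescribed row and column sums. Its entries lie in $[0,1]$, since
$$\frac{\alpha_j\beta_i}{T}\le\frac{\ell\,\eta^2|A|}{\eta\ell|A|}=\eta.$$
Its similarity is at least $(1-\eta)S(P)$. By integrality of the bipartite flow polytope, some 0–1 matrix with the same sums does at least as well. ∎

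## B Arbitrary Numbers of Agents

Both algorithms require the number of agents to be divisible by an integer $m\le2k$, namely $r$ or $2^L$. On $n'\ge4k$ agents with $m\mid n'$, each guarantees expected similarity at least $(1-2\sqrt{k/n'})(1-\varepsilon)S(P)$ for every partial assignment $P$. Here $\varepsilon$ is $1-\gamma(k,r)$ or $6/\sqrt k$, respectively.

Let $n\ge10k$ be arbitrary. Choose $z\in\{3k+1,\dots,3k+m\}$ with $m\mid n-z$. Then $z\le5k\le n/2$. Set aside a uniformly random set of $z$ agents, and run the algorithm on the others.

Identify the agents set aside with $\mathbb Z_z$, and put $b=\lceil z/3\rceil$. Assign agent $y$ the submissions $y+b,\dots,y+b+k-1$. Since $z\ge3k+1$, we have $b+k-1\le z-b$. If the cycle is cut into three intervals of length at most $b$, nobody evaluates within her own interval.

These bundles do not depend on $S$, so bid-proofness is preserved. For Algorithm 1 with $r\ge3$, add the three intervals to three different subsets. The resulting algorithm is sealed and still has $r$ subsets.

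Finally, let $P$ consist of the pairs of an optimal assignment that avoid the agents set aside and their submissions. Its expected similarity is at least $(1-2z/n)\mathsf{Opt}_S$. The loss is therefore at most
$$\varepsilon+2\sqrt{\frac{2k}n}+\frac{10k}n\le\varepsilon+6\sqrt{\frac kn},$$
where the last inequality uses $n\ge10k$.
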